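# Linear Quantile Processes Under Nonignorable Missingness: Identification Without an Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yi, Zhang, Tang and Wang build conformal prediction sets under nonignorable missingness from a quantile process fitted to the respondents and a propensity identified by an instrument. We ask whether a quantile process that is linear in the population can remain linear among the respondents. Under logistic and exponential tilting mechanisms, it can only in a location model with selection on the error alone. We then show that the distortion reveals the mechanism. The complete cases determine a smooth linear quantile process unless its curve of coefficients contains a line segment or is a branch of a hyperbola, and both exceptions are necessary. No instrument is needed. The propensity may be built from any finite number of unknown smooth functions; examples include additive and low-rank logit or probit models and single-index models with unknown link. A minimum distance estimator then gives prediction sets that converge to the oracle highest density sets.

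*Key words and phrases:* Exclusion restriction; Identifiability; Nonignorable missingness; Prediction set; Quantile process.

## 1. Introduction

When the chance of observing a response depends on its value, the respondents give a distorted picture of the population. Yi et al. (2026) correct this distortion with two fitted objects. One is a quantile process for the respondents, obtained for example by linear quantile regression. The other is a propensity $1/\{1+g(\mathbf U)q(Y,\gamma)\}$, identified through a covariate that is excluded from it. Their construction raises a question. If the population quantiles are linear, can the respondents' quantiles be linear too? If they bend, does the bending determine the mechanism?

Existing identification results mainly follow two routes. The first uses an instrument, together with a parametric outcome model (Zhao and Shao, 2015), a parametric tilt (Shao and Wang, 2016), or completeness (D'Haultfœuille, 2010; Miao et al., 2024). The second avoids instruments by making the mechanism parametric. Miao et al. (2016) treat normal and mixture outcomes with parametric links. Liu et al. (2022) and Li et al. (2023) combine a logistic propensity with, respectively, a parametric model and a model with unknown error law for the respondents.

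In econometrics, Arellano and Bonhomme (2017) correct linear quantile regression for selection using a copula and an exclusion restriction. Kim and Lee (2026) identify mean slopes without exclusion, when the selection bias depends on the covariates only through the response rate. None of these results identifies the conditional distribution under the propensity $1/\{1+g(x)q(y)\}$ when both functions are unrestricted and no covariate is excluded.

This paper makes three contributions. First, we determine exactly when linear quantiles survive logistic or exponentially tilted missingness. Second, we prove identification from the complete cases over a large nonparametric class of mechanisms, and find exactly which coefficient curves guarantee it. Third, we obtain asymptotically optimal prediction sets without an instrument or a parametric propensity.

The main proof compares orders of zeros and poles in differential fields, a classical technique (Rosenlicht, 1972). Conics also arise in the related theory of webs of straight lines (Graf and Sauer, 1924; Pereira and Pirio, 2015), although we use no theorem from that theory.

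Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Proposed Method

### 2.1 Setup and Motivation

We observe independent copies of $(X,\delta Y,\delta)$, where $\delta$ indicates that $Y$ is observed. The covariate $X$ takes values in an open interval $I$, which may be arbitrarily short, and every open subinterval has positive probability. Any further covariates are held fixed, so Theorems 1–3 do not restrict how they enter.

Write $f(y\mid x)$ for the population density and $\pi(x,y)=\mathbb P(\delta=1\mid x,y)$. The respondents have density

$$f_1(y\mid x)=f(y\mid x)\,\pi(x,y)/\mathbb P(\delta=1\mid x).$$

Throughout, smooth means $C^\infty$.

**Definition 1.** The density $f$ is a *linear quantile model* if its conditional quantiles are

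$$Q(\tau\mid x)=a(\tau)+b(\tau)x,\qquad \tau\in(0,1),\ x\in I,$$

where $a,b$ are smooth and $J(\tau,x)=a'(\tau)+b'(\tau)x>0$. Its *coefficient curve* is $\Gamma=\{(a(\tau),b(\tau)):0<\tau<1\}$.

The quantile lines fill an open set $S$, which we call the support. On $S$, the level $\tau$ is a smooth function of $(x,y)$, and $f=1/J$. Put

$$W=a''b'-a'b''.$$

The curve is straight on an interval of levels exactly when $W$ vanishes there. It is entirely straight exactly in the location–scale model $Y=m(X)+s(X)\epsilon$, with $m,s$ affine and $\epsilon$ independent of $X$.

The following heuristic guides the proofs. If $\Gamma$ is curved, the quantile lines, prolonged beyond $I$, have an envelope. Along it $f$ has a square-root branch point. Common propensity models have no branch points along a curved locus, so they can neither create nor remove this one. Smooth functions cannot actually be continued to the envelope, so the proofs work with Taylor series at points of $S$.

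### 2.2 Missingness Mechanisms

Let $\Phi$ be the standard normal distribution function.

**Definition 2.** Let $\mathcal R$ be the smallest class of functions on $S$ that

1. contains every smooth function of $x$;
2. contains $H[\{y-m(x)\}/s(x)]$ for every smooth $H$ and all affine $m,s$ with $s>0$ on $I$;
3. is closed under sums, products, $u\mapsto e^u$ and $u\mapsto\Phi(u)$.

A function is *admissible* if it is a quotient of two strictly positive members of $\mathcal R$.

The following propensities are admissible. Every function $g,q,G,g_k,q_k$ below is smooth and unknown.

**Model 1 (Additive logistic).** $\pi=1/\{1+g(x)q(y)\}$ with $g,q>0$. This includes the smooth versions of both models of Yi et al. (2026), with the instrument and the parametric form of $q$ removed.

**Model 2 (Unknown link).** $\pi=G(y-\vartheta x)$, with $0<G\le1$ and $\vartheta$ unknown. The link need not be monotone.

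**Model 3 (Low-rank interaction).** $\pi=\Lambda\{\sum_{k=1}^K g_k(x)q_k(y)\}$, with $K$ unknown and $\Lambda$ the inverse logit, probit or complementary log–log link.

Finite mixtures and products of admissible propensities are admissible. For identification, we need not know which form is correct.

### 2.3 Estimation and Prediction

Let $\mathcal M_1\subset\mathcal M_2\subset\cdots$ be classes of pairs $(f,\pi)$, each consisting of a linear quantile model and an admissible propensity. Following the minimum distance principle (Wolfowitz, 1957), put

$$d_n(f,\pi)=\sup_{s,t}\Big|\frac1n\sum_{i=1}^n\mathbb I(X_i\le s)\Big\{\delta_i\mathbb I(Y_i\le t)-\int_{-\infty}^t f(y\mid X_i)\pi(X_i,y)\,dy\Big\}\Big|.$$

**Algorithm 1 (Prediction without an instrument).**

1. Find the first class $\mathcal M_j$ containing a pair with $d_n\le n^{-1/4}$, and let $(\widehat f,\widehat\pi)$ be such a pair. If there is none, use a fixed pair.
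2. Let $\widehat t(x)$ be the largest $t$ for which $\int_{\{\widehat f\ge t\}}\widehat f(y\mid x)\,dy\ge1-\alpha$.
3. Return $\widehat C(x)=\{y:\widehat f(y\mid x)\ge\widehat t(x)\}$.

## 3. Theoretical Results

We first describe how an admissible reweighting can turn one linear quantile model into another. Tildes mark the objects of the second model.

**Theorem 1.** *Let $f$ and $\tilde f$ be linear quantile models with the same support, and suppose $\tilde f/f$ is admissible. Then one of the following holds.*

*(a) $\Gamma$ and $\tilde\Gamma$ are the two branches of one hyperbola.*

*(b) Whenever $W(\tau)\ne0$, the $\tau$th quantile line of $f$ is a quantile line of $\tilde f$, and $\tilde f/f$ is constant on a neighborhood of that line.*

This suggests a condition on the true coefficient curve alone.

**Assumption 1.** $\Gamma$ contains no line segment and is not a branch of a hyperbola.

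For real analytic $a,b$, this excludes only location–scale models and a five-parameter family of curves.

**Theorem 2.** *Consider all pairs consisting of a linear quantile model and an admissible propensity. Let $(f,\pi)$ be the true pair.*

*(i) Under Assumption 1, any pair $(\tilde f,\tilde\pi)$ giving the same law of $Y$ given $(X,\delta=1)$ has $\tilde f=f$. If it also gives the same response rate $\mathbb P(\delta=1\mid X)$, then $\tilde\pi=\pi$.*

*(ii) If $\Gamma$ contains a segment, some pair with $\tilde f\ne f$ gives the same law of $Y$ given $(X,\delta=1)$. If $\sup\pi<1$, the response rate can be matched as well.*

*(iii) If $\Gamma$ is a branch of a hyperbola, at most one $\tilde f\ne f$ is compatible with the law of $Y$ given $(X,\delta=1)$. For every such $\Gamma$, some pair with this curve is not identified even by the full law of $(X,\delta Y,\delta)$.*

Thus a curve guarantees identification if and only if it satisfies Assumption 1. The competing model in (i) need not satisfy that assumption. The covariates of the nonrespondents are not needed to identify $f$.

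Taking $\tilde f=f_1$ and $\tilde\pi=1$ gives the following consequence.

**Corollary 1.** *Under Assumption 1 and an admissible propensity, the respondents' quantiles are all linear in $x$ if and only if the response is missing at random.*

Within this model, a specification test for the respondents' linear quantile process is therefore a test of ignorability. For the exponential tilting mechanism of Kim and Yu (2011), which includes the logistic model, we can answer the opening question without Assumption 1.

**Theorem 3.** *Let $f$ be any linear quantile model, and let $\pi=1/\{1+g(x)e^{\gamma y}\}$, with $g>0$ smooth and $\gamma\ne0$. The respondents' quantiles are all linear in $x$ if and only if, for some constants $b_0$ and $g_0$,*

$$b(\tau)\equiv b_0\qquad\text{and}\qquad g(x)=g_0e^{-\gamma b_0x}.$$

In that case $Y=b_0X+\epsilon$, with $\epsilon$ independent of $X$, and the propensity depends on $\epsilon$ alone.

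For prediction, let $C(x)$ be the oracle highest density set (Izbicki et al., 2022), obtained by using $f$ in steps 2 and 3 of Algorithm 1.

**Assumption 2.** Every model in $\bigcup_j\mathcal M_j$ has support $I\times\mathbb R$. Each $\mathcal M_j$ is compact under locally uniform convergence, and the true pair lies in one of them.

For an example, take $I$ bounded and fix constants $B_k$. Let $\mathcal M_j$ consist of the pairs from Model 1 for which $\sup_x\int y^2f\,dy\le j$ and, for every $k$, the derivatives of $\log f,\log g,\log q$ of order at most $k$ are bounded by $jB_k$ on $I\times[-k,k]$. Compactness follows from the Arzelà–Ascoli theorem and tightness.

**Theorem 4.** *Under Assumptions 1 and 2, the following hold almost surely. The estimator $(\widehat f,\widehat\pi)$ converges locally uniformly to $(f,\pi)$. For every compact $I_0\subset I$,*

$$\liminf_{n\to\infty}\ \inf_{x\in I_0}\int_{\widehat C(x)}f(y\mid x)\,dy\ \ge\ 1-\alpha .$$

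*Moreover, $\int_{\widehat C(x)\triangle C(x)}f(y\mid x)\,dy\to0$ at every $x$ for which $f(Y\mid x)$ has a continuous conditional distribution.*

These are conclusions of the kind reached in Theorem 3 of Yi et al. (2026). They leave the outcome model free and restrict the mechanism. Theorem 4 restricts the outcome model and allows a nonparametric mechanism.

## 4. Examples

**An identified model.** Let $Q(\tau\mid x)=\Phi^{-1}(\tau)+\tau x$ on $I=(0,1)$. Then $W$ vanishes only at $\tau=1/2$. The slope is bounded, so $\Gamma$ is not a branch of a hyperbola. Theorem 2(i) therefore applies under each of Models 1–3.

**The linear design of Yi et al. (2026).** Their simulation uses

$$Y=Z+\sum_jU_j+\epsilon,\qquad \pi=\Big\{1+\exp\Big(a_0-0.1\sum_jU_j+0.65\,Y\Big)\Big\}^{-1},$$

and describes the linear quantile fit as correctly specified. Take $x=U_1$ and fix the other covariates. Then $b_0=1$ and $g(x)\propto e^{-0.1x}$, whereas Theorem 3 requires $g(x)\propto e^{-0.65x}$. The respondents' quantile process is therefore not linear, for either their normal or their gamma errors.

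This does not affect their marginal and local coverage bounds, which allow any score. It does mean that the density consistency in their Assumption 3 cannot be justified by correct specification in this design.

**The hyperbola.** Let $m,\ell_1,\ell_2$ be affine, with $\ell_1,\ell_2$ linearly independent and positive on $I$. Let $r>0$ be independent of $X$, with density proportional to $r^{-1}e^{-r-1/r}$. Define $f$ and $\tilde f$ by

$$Y=m(X)+\{\ell_1(X)r-\ell_2(X)/r\},\qquad \tilde Y=m(X)-\{\ell_1(X)r-\ell_2(X)/r\}.\tag{4.1}$$

Both are linear quantile models, and their curves are opposite branches of a hyperbola. With $t=y-m$ and $\Delta=(t^2+4\ell_1\ell_2)^{1/2}$, a change of variables gives

$$f\propto\Delta^{-1}\exp\Big(-\frac{\Delta+t}{2\ell_1}-\frac{\Delta-t}{2\ell_2}\Big),$$

a generalized hyperbolic density (Barndorff-Nielsen, 1978). Replacing $t$ by $-t$ gives $\tilde f$. Hence $\tilde f/f=e^{kt}$, where $k=1/\ell_1-1/\ell_2\not\equiv0$.

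The admissible propensities $\pi=1/(1+e^{-kt})$ and $\tilde\pi=1/(1+e^{kt})$ satisfy $f\pi=\tilde f\tilde\pi$, so the observed laws coincide. This sign reversal of the logit is the device used for normal outcomes by Miao et al. (2016).

## 5. Discussion

Linearity of the whole quantile process can replace an instrument. The main exception is location–scale structure on some range of levels, where selection on the standardized error cannot be distinguished from a change in the error law.

The results have three limitations. They use linearity at all levels, so they do not apply to a single quantile regression. The proof uses infinite differentiability, although not analyticity. Finally, Theorem 4 gives neither a rate nor a finite-sample guarantee. Admissible propensities approximate every continuous propensity on compact sets, so any uniform rate will require a bound on their complexity.

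## Supplementary Materials

### S1. Two algebraic lemmas

Fix a point $(x_0,y_0)\in S$ of level $\tau_0$. In Sections S1 and S2, each smooth function is replaced by its Taylor series at this point. This replacement respects sums, products and derivatives.

Let $\mathbb M$ be the fraction field of $\mathbb C[[x-x_0,y-y_0]]$, and let $\mathbb K=\mathbb C((\tau-\tau_0))\subset\mathbb M$. Since $(\tau,x)$ are local coordinates, $x$ is transcendental over $\mathbb K$. We have $y=a+bx$ and, for $\phi\in\mathbb K$,

$$J\partial_y\phi=\phi',\qquad J\partial_x\phi=-b\phi'.\tag{S.1}$$

Assume that $W\ne0$ in $\mathbb K$. Then $b'\ne0$, the element $\mu=a'/b'$ has $\mu'\neq0$, and $1,a,b$ are linearly independent over $\mathbb C$.

Call $\mathcal O\subset\mathbb M$ a *$J$-ring* if it contains $\mathbb K[x]$ and is a discrete valuation ring with maximal ideal $J\mathcal O$. Write $\nu$ for its valuation, with $\nu(J)=1$. Nested $J$-rings have compatible valuations, and an increasing union of $J$-rings is a $J$-ring.

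Call $\mathcal O$ *stable* if it is preserved by $J\partial_x$ and $J\partial_y$. By (S.1), $\mathcal O_0=\mathbb K[x]_{(J)}$ is a stable $J$-ring. Its residue field is $\mathbb K$, and

$$x\equiv-\mu,\qquad J\partial_yJ=a''+b''x\equiv W/b'\pmod J.\tag{S.2}$$

A derivation $\theta$ of $\mathbb M$ is *transversal* for $\mathcal O$ if it preserves $\mathcal O$ and $\theta J$ is a unit. Differentiating $J^nu_0$, with $u_0$ a unit, then gives, for $u\ne0$,

$$\nu(\theta u)=\nu(u)-1\qquad\text{whenever }\nu(u)\ne0.\tag{S.3}$$

In particular, nonzero elements killed by $\theta$ are units. By (S.2), $J\partial_y$ is transversal for every stable $J$-ring.

We use two standard ways to adjoin an element $z\in\mathbb M$ to a $J$-ring $\mathcal O$.

* **(E1)** If $z$ is transcendental over $\mathcal O$, then $\mathcal O[z]_{(J)}$ is a $J$-ring.
* **(E2)** Suppose the monic minimal polynomial $G$ of $z$ has coefficients in $\mathcal O$, and $G\equiv G_1G_2 \pmod J$, where the reduction of $G_1$ is irreducible and prime to that of $G_2$. Then the localization of $\mathcal O[z]$ at $(J,G_1(z))$ is a $J$-ring. Indeed, $G_2(z)$ is a unit there, so $J$ generates the maximal ideal of this Noetherian local domain.

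After a sequence of such steps, the resulting ring is a localization of $\mathcal O[z_1,z_2,\ldots]$. A derivation preserves it as soon as it maps $\mathcal O$ and every $z_i$ into it.

**Lemma 1.** *Let $\theta$ be transversal for $\mathcal O$, and suppose $\theta z=pz+q$ with $p,q\in\mathcal O$. Then $z$ can be adjoined by (E1) or (E2), and $\theta$ remains transversal.*

*Proof.* We need only verify (E2) when $z$ is algebraic. The derivation extends uniquely to a splitting field, so all conjugates $z_1,\ldots,z_n$ satisfy the same equation. Their power sums satisfy

$$\theta s_k=kp\,s_k+kq\,s_{k-1},\qquad s_0=n.$$

If $s_{k-1}\in\mathcal O$ and $\nu(s_k)<0$, this contradicts (S.3). Thus every $s_k$ lies in $\mathcal O$. By Newton's identities, so do the coefficients of the minimal polynomial.

Since $\theta(z_i-z_j)=p(z_i-z_j)$, the discriminant $d\ne0$ satisfies $\theta d=n(n-1)p\,d$. By (S.3), $d$ is a unit. The reduced polynomial therefore has no repeated factor. ∎

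**Lemma 2.** *Let $\mathcal O$ be a stable $J$-ring and let $R$ be admissible. There is a stable $J$-ring containing $\mathcal O$, with $R$ in its fraction field, for which $\nu(R)$ is even. Moreover, $\nu(\partial_yR)$ is even unless $\partial_yR=0$.*

*Proof.* We first show that any $z\in\mathcal R$ can be adjoined, together with all its partial derivatives, while keeping stability. We use induction on the construction of $z$.

Each generator in Definition 2 is killed by a nonzero vector field

$$V=(s_0+s_1x)\partial_x+(c+s_1y)\partial_y.$$

For a function of $x$, take $(s_0,s_1,c)=(0,0,1)$. For a function of $(y-m_0-m_1x)/(s_0+s_1x)$, take $c=m_1s_0-m_0s_1$. The derivation $\theta=JV$ preserves $\mathcal O$, and

$$\theta J\equiv(c+s_1a-s_0b)\,W/b'\pmod J.$$

The right side is a nonzero element of $\mathbb K$, so $\theta$ is transversal. Differentiating $Vz=0$ gives

$$\theta(\partial_x^i\partial_y^jz)=-(i+j)s_1J\,\partial_x^i\partial_y^jz.$$

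Lemma 1 lets us adjoin these derivatives one at a time, and the union of the resulting rings is stable.

Sums and products need no extension. Suppose $u$ and all its derivatives lie in a stable $J$-ring. Lemma 1, with $\theta=J\partial_y$, lets us adjoin $e^u$. It also lets us adjoin first $e^{-u^2/2}$ and then $\Phi(u)$. In each case the new ring contains all derivatives of the new elements and is stable. This completes the induction.

Now write $R=N_1/N_2$, and take a stable $J$-ring containing $N_1,N_2$ and all their derivatives. If $\nu(u)$ is odd, then (S.3) applied to $J\partial_y$ gives $\nu(\partial_y^ku)=\nu(u)-2k$ for every $k$. This is eventually negative. Hence a nonzero element whose $y$-derivatives all lie in the ring has even valuation. Apply this to $N_1$, $N_2$ and $N_2\partial_yN_1-N_1\partial_yN_2$. ∎

### S2. Crossing quantile lines

Let $f,\tilde f$ be as in Theorem 1. Write $\sigma(x,y)$ for the level under $\tilde f$, so that $\tilde f/f=J/\tilde J$.

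**Lemma 3.** *Suppose the two quantile lines through $(x_0,y_0)$ are distinct, and the Taylor series of $W$ at $\tau_0$ is nonzero. Then there is an irreducible quadratic $P\in\mathbb C[A,B]$ such that $P(a,b)=P(\tilde a,\tilde b)=0$ as Taylor series.*

*Proof.* Suppose there is no such $P$. We construct a stable $J$-ring in which $\tilde J$ is a unit. Then $\nu(\tilde f/f)=1$, contradicting Lemma 2.

Put $\lambda=\tilde b-b\ne0$. Since $a+bx=\tilde a+\tilde bx$, we have $\tilde a=a-x\lambda$.

*Step 1: adjoin $\lambda$ to $\mathcal O_0$ as a unit.* If $\lambda$ is transcendental over $\mathbb K(x)$, use (E1).

Otherwise $\tilde a,\tilde b$ are algebraic over $\mathbb K(x)$, and so satisfy a nonzero polynomial relation over $\mathbb K$. The lines are distinct, so $(\tau,\sigma)$ are local coordinates. Taking the lowest coefficient in $\tau-\tau_0$ gives a relation over $\mathbb C$. Let $P$ be irreducible, of degree $n$, with $P(\tilde a,\tilde b)=0$. Then $\lambda$ is a root of

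$$G(t)=P(a-xt,\ b+t).$$

The polynomial $P$ stays irreducible over $\mathbb K$, because $\mathbb C$ is algebraically closed. The substitution above is an isomorphism from $\mathbb K[A,B,(B-b)^{-1}]$ to $\mathbb K[x,t,t^{-1}]$. Thus, after removing a power of $t$ and dividing by the leading coefficient, $G$ is the minimal polynomial of $\lambda$ over $\mathbb K(x)$.

Modulo $J$, the polynomial $G$ becomes

$$\bar G(t)=P(a+\mu t,\ b+t).$$

Its coefficient of $t^n$ is $P_n(\mu,1)$, where $P_n$ is the top homogeneous part of $P$. This is nonzero because $\mu\notin\mathbb C$. So the leading coefficient of $G$ is a unit of $\mathcal O_0$.

We claim that $\bar G$ has a nonzero root in an algebraic closure of $\mathbb K$. If not, $\bar G$ is a multiple of $t^n$, and $P(a,b)=0$. Differentiating this identity twice in $\tau$ gives

$$\bar G_t(0)=\mu P_A+P_B=0,\qquad b'\bar G_{tt}(0)+\mu'P_A=0.$$

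The singular points of $P=0$ are finitely many and have coordinates in $\mathbb C$, so $(a,b)$ is nonsingular. Hence $P_A\ne0$ and $\bar G_{tt}(0)\ne0$. This forces $n=2$, which we have excluded.

Next, every nonzero root $t_0$ is simple. Differentiating $P(a+\mu t_0,b+t_0)=0$ in $\tau$ gives

$$(b'+t_0')(\mu P_A+P_B)+\mu't_0P_A=0.$$

At a multiple root $\mu P_A+P_B=0$, so $P_A=P_B=0$. Then $(a+\mu t_0,b+t_0)$ is a constant point $(A_0,B_0)$. Differentiating $A_0-a=\mu(B_0-b)$ gives $\mu't_0=0$, a contradiction.

Applying (E2) to the factor of $\bar G$ with root $t_0$ gives a $J$-ring in which $\lambda$ is a unit.

*Step 2: adjoin the derivatives of $\tilde a,\tilde b$.* The derivation $\theta=J(\partial_x+\tilde b\,\partial_y)$ kills every function of $\sigma$ and preserves the ring of Step 1. It is transversal, since $\theta J\equiv\lambda W/b'$. By Lemma 1 we can adjoin all $\sigma$-derivatives of $\tilde a$ and $\tilde b$. Call the resulting ring $\mathcal O$. By (S.3), every nonzero function of $\sigma$ in $\mathcal O$ is a unit.

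*Step 3: $\tilde J$ is a unit.* Let $\eta=\tilde J(\partial_x+b\,\partial_y)$. This derivation kills $\mathbb K$, sends $x$ to $\tilde J$, and sends $\phi(\sigma)$ to $-\lambda\phi'(\sigma)$. It therefore preserves $\mathcal O$.

Suppose $\tilde J\in J\mathcal O$. Since $\eta J=b'\tilde J$, the ideal $J\mathcal O$ is preserved by $\eta$. It thus contains

$$\eta\tilde J=-\lambda(\tilde a''+\tilde b''x)+\tilde b'\tilde J.$$

So it contains both $\tilde a''+\tilde b''x$ and $\tilde a'+\tilde b'x$, and hence $\tilde W$. By Step 2, $\tilde W=0$. Therefore $(\tilde a',\tilde b')$ is a unit times a nonzero constant vector $(c_0,c_1)$. It follows that $c_0+c_1x\in J\mathcal O$, and by (S.2) that $c_0-c_1\mu\in J\mathcal O$. But $c_0-c_1\mu$ is a nonzero element of $\mathbb K$, a contradiction.

Finally, $\partial_y\phi(\sigma)=\phi'/\tilde J$ and $\partial_x\phi(\sigma)=-\tilde b\phi'/\tilde J$. Since $\tilde J$ is a unit, $\mathcal O$ is stable. ∎

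### S3. Proof of Theorem 1

We first record a fact about endpoints. For $x_0<x<x_1$, the function $Q(\cdot\mid x)$ is a strict convex combination of the increasing functions $Q(\cdot\mid x_0)$ and $Q(\cdot\mid x_1)$. So at an end of any interval of levels, $Q$ tends either to an affine function of $x$ or to infinity for every $x\in I$.

Let $Z$ be the set of levels whose quantile line under $f$ is also a quantile line of $\tilde f$. On $S$, put $v=b(\tau)$ and $\tilde v=\tilde b(\sigma)$. At any point, $v=\tilde v$ exactly when $\tau\in Z$. Hence $Z$ is closed in $(0,1)$.

Let $T$ be a component of $(0,1)\setminus Z$. The strip $S_T=\{\tau\in T\}$ is bounded by common lines or by ends of the common support. It therefore also equals $\{\sigma\in\tilde T\}$ for an open interval $\tilde T$.

**Lemma 4.** *Either the coefficient arcs over $T$ and $\tilde T$ are both straight, or $T=\tilde T=(0,1)$ and they are the two branches of a hyperbola.*

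*Proof.* Suppose they are not both straight. The hypotheses are symmetric, so assume $W\neq0$ somewhere in $T$. Lemma 3 supplies an irreducible quadratic $P$. Let $E$ be the set of points of $S_T$ at which both $P(a,b)$ and $P(\tilde a,\tilde b)$ have zero Taylor series. It is nonempty and closed.

By Bézout's theorem, a nonconstant formal curve on $P=0$ lies on no line and on no other irreducible conic. So at a point of $E$ the series $W$ is nonzero, and Lemma 3 applies, with the same $P$, at every point of the $\tau$-line through it. That whole line lies in $E$. By symmetry, so does the $\sigma$-line through any point of $E$.

Since $(\tau,\sigma)$ are local coordinates, $E$ is open, and therefore $E=S_T$. Both arcs thus lie on one nondegenerate conic. It is real because it contains a real arc.

Fix $x_0<x_1$ in $I$, and use $(a+bx_0,\ a+bx_1)$ as coordinates in the coefficient plane. The two arcs are disjoint graphs of increasing bijections between the same two intervals, namely the sections of $S_T$ at $x_0$ and $x_1$.

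If these intervals had a finite end, both arcs would approach the same point of the conic from within one quadrant. This is impossible, because the two half-branches of a smooth curve leave a point in opposite directions. So both sections are $\mathbb R$, which forces $T=\tilde T=(0,1)$. Each arc is then open and closed in the conic. The conic has two components and is a hyperbola. ∎

Suppose (a) fails. By Lemma 4, the open set $\{W\ne0\}$ lies in $Z$. Near any of its lines, $\sigma$ is a smooth function of $\tau$, and so

$$\tilde f/f=\partial_y\sigma/\partial_y\tau=h(\tau)$$

for a smooth $h$. Then $\partial_y(\tilde f/f)=h'/J$. If the Taylor series of $h'$ were nonzero, this would have valuation $-1$ for $\mathcal O_0$, contradicting Lemma 2. Hence $h'=0$ on $\{W\ne0\}$, which proves (b). ∎

### S4. Proof of Theorem 2

Suppose two pairs give the same $f_1(\cdot\mid x)$ for almost every $x$, and hence for a dense set of $x$. By the endpoint fact in Section S3, their supports agree. By continuity, $\partial_y\log\{f\pi/(\tilde f\tilde\pi)\}=0$ on $S$. Thus $\tilde f/f=c(x)\pi/\tilde\pi$ with $c$ smooth and positive, and Theorem 1 applies.

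(i) Assumption 1 excludes case (a) and makes $\{W\ne0\}$ dense. So $\tilde f/f$ has zero gradient on $S$. Both densities integrate to one, hence $\tilde f=f$. The propensity is then $f_1\,\mathbb P(\delta=1\mid x)/f$.

(ii) On some open interval $T$ of levels, $Q(\tau\mid x)=m(x)+s(x)\epsilon(\tau)$, with $m,s$ affine, $s>0$ and $\epsilon'>0$. Choose a smooth nonconstant $h\ge1/2$ on $(0,1)$ such that $\int h=1$ and $h-1$ has compact support in $T$.

Then $h(\tau)$ is a smooth function of $(y-m)/s$, so it belongs to $\mathcal R$. The density $\tilde f=h(\tau)f$ has distribution function $\int_0^\tau h$, so it is a linear quantile model. The propensity $\tilde\pi=\pi/(2h)$ gives the same $f_1$. If $\sup\pi<1$, choose $h\ge\sup\pi$ and $\tilde\pi=\pi/h$. Then $\tilde f\tilde\pi=f\pi$.

(iii) Here $W$ never vanishes, so case (b) forces equality of the densities. Any competitor $\tilde f\ne f$ therefore has the opposite branch as its curve. Two such competitors have the same curve, so Theorem 1 makes them equal.

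For the last claim, parametrize the branch so that its lines are $y=m(x)+\ell_1(x)r-\ell_2(x)/r$, with $r\in(0,\infty)$ increasing in $\tau$. The affine functions $\ell_1,\ell_2$ are linearly independent. Since $\ell_1+\ell_2/r^2>0$ for every $r$, both are nonnegative on $I$, and hence positive there. Example (4.1) now applies. ∎

### S5. Proof of Theorem 3

If $b$ and $g$ have the stated form, $f\pi$ is a function of $y-b_0x$, so $f_1$ has linear quantiles.

Conversely, suppose $\tilde f=f_1$ has linear quantiles. For each $x$ it is smooth and positive on its support, so it is a linear quantile model. We have

$$f=c(x)\{1+g(x)e^{\gamma y}\}\tilde f,\tag{S.4}$$

with $c$ smooth and positive.

We first show that $Z=(0,1)$. Otherwise take a strip $S_T$ as in Section S3. By Lemma 4, $v$ solves $P(y-vx,v)=0$ for a line or nondegenerate conic $P$. The derivative of this equation in $v$ is nonzero because $J\ne0$. So $v$ is an analytic algebraic function on $S_T$, and likewise so is $\tilde v$.

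Put $D=\partial_x+v\partial_y$, $u=\partial_y\log f$, $p=1-\pi$ and $\kappa(x)=-g'/(\gamma g)$. From $f=1/J$ we get $D\log f=-v_y$, and the analogous identity holds for $\tilde f$. Combining them with (S.4) gives

$$(v-\tilde v)u=\tilde v_y-v_y-c'/c-\gamma(\tilde v-\kappa)p.$$

Differentiating $D\log f=-v_y$ in $y$ gives $Du+v_yu+v_{yy}=0$. Substitute the expression for $u$, and use $Dp=\gamma(v-\kappa)p(1-p)$. For each fixed $x$, the result is a quadratic equation in $p$ whose coefficients are algebraic in $y$. The coefficient of $p^2$ is

$$\gamma^2(v-\kappa)(\tilde v-\kappa)/(v-\tilde v).$$

Since $p$ is not algebraic in $y$, this coefficient vanishes. The strip is connected and $v\ne\tilde v$ on it, so $v\equiv\kappa$ or $\tilde v\equiv\kappa$.

Suppose $v\equiv\kappa$. Then $b(\tau)=\kappa(x)$ on $T\times I$, so both equal a constant $b_0$. The strip is a union of lines of slope $b_0$. On it, $f$ and $ge^{\gamma y}$ are functions of $y-b_0x$, and by (S.4) so is $c\tilde f$.

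The mass of the strip under $\tilde f(\cdot\mid x)$ is $|\tilde T|$ for every $x$, so $c$ is constant. Hence $\sigma$ is a function of $y-b_0x$ on the strip, and $\tilde v=b_0=v$, a contradiction. The case $\tilde v\equiv\kappa$ is the same with the densities exchanged.

Thus $Z=(0,1)$, and $f/\tilde f$ is a function $h(\tau)$:

$$c(x)+c(x)g(x)e^{\gamma a(\tau)+\gamma b(\tau)x}=h(\tau).$$

Every function $x\mapsto e^{\gamma b(\tau)x}$ therefore lies in the span of $1/(cg)$ and $1/g$. So the continuous function $b$ takes at most two values, and is a constant $b_0$. Subtracting the identities for two levels shows that $cg\,e^{\gamma b_0x}$ is constant. Then $c$ is constant, and $g=g_0e^{-\gamma b_0x}$. ∎

### S6. Proof of Theorem 4

At the true pair, the two averages in $d_n$ have the same expectation. Each is an average of independent functions that are monotone in $s$ and $t$ and are distribution functions of subprobability measures. Bracketing on a grid of marginal quantiles, Hoeffding's inequality and the Borel–Cantelli lemma give $d_n(f,\pi)=O\{(\log n/n)^{1/2}\}$ almost surely.

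Work on this event, and on the event that the empirical law of $X$ converges weakly. If the true pair lies in $\mathcal M_{j}$, then eventually so does $(\widehat f,\widehat\pi)$. Take a subsequence converging to some $(f^*,\pi^*)\in\mathcal M_j$.

Scheffé's lemma, applied along convergent sequences $x_n$, gives $\int|\widehat f\widehat\pi-f^*\pi^*|\,dy\to0$ uniformly on compact subsets of $I$. By tightness of the empirical laws, $d_n(f^*,\pi^*)\to0$ along the subsequence. Since also $d_n(f,\pi)\to0$, weak convergence yields

$$\mathbb E\Big[\mathbb I(X\le s)\int_{-\infty}^t(f^*\pi^*-f\pi)(X,y)\,dy\Big]=0$$

for every $t$ and every continuity point $s$ of the law of $X$. Hence $f^*\pi^*=f\pi$, and Theorem 2(i) gives $(f^*,\pi^*)=(f,\pi)$. This proves convergence of the whole sequence.

The coverage at $x$ is at least $1-\alpha-\tfrac12\int|\widehat f-f|\,dy$. The last term vanishes uniformly on $I_0$, which proves the second claim.

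For the third, fix $x$ and put $M(t)=\int_{\{f\ge t\}}f\,dy$, which is continuous by hypothesis. For small $\varepsilon>0$, choose $t_-<t_+$ with $M(t_-)=1-\alpha+\varepsilon$ and $M(t_+)=1-\alpha-\varepsilon$.

By dominated convergence, the probability of $\{\widehat f\ge t_\pm\}\triangle\{f\ge t_\pm\}$ tends to zero. Together with $L^1$ convergence, this shows that $\widehat t(x)$ eventually lies in $[t_-,t_+]$, as does the oracle threshold. Therefore

$$\limsup_n\int_{\widehat C(x)\triangle C(x)}f\,dy\le M(t_-)-M(t_+)=2\varepsilon.$$

Let $\varepsilon\downarrow0$. ∎
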